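# Tight Limits of Gap-Based Bounds for Exploring the Best Reward-Cost Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider finding, with probability at least $1-\delta$, the arm with the largest ratio of expected reward to expected cost among $K$ arms with rewards and costs in $[0,1]$. The known bounds for this problem add up one hardness term per arm. We determine how accurate any such bound can be for the coefficient of $\log\frac1\delta$ as $\delta\to0$. Even if each term is an arbitrary function of the laws of that arm and of the best arm, the smallest possible worst-case error factor is $\Theta(\log K)$ for independent Bernoulli rewards and costs, $\Theta(K^{1/3})$ when the ratio 1 separates the best arm from the others, and $\Theta(\sqrt K)$ in general. The cause is that pulls of the best arm can substitute for pulls of the others. The same effect sets the number of pulls against the cost paid for them. When expected costs differ by a factor of at most $\kappa$, the best competitive ratio attainable for both objectives at once is $\Theta(\log\kappa)$, $\Theta(\kappa^{1/3})$ and $\Theta(\sqrt\kappa)$ in the three cases. The lower bounds use independent rewards and costs. The two polynomial upper bounds allow arbitrary dependence between the reward and the cost of a pull.**

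## I. Introduction

In best arm identification, a player samples unknown distributions until she can name the best one with a prescribed confidence. Qin *et al.* [1] studied the version in which every pull returns a reward and incurs a cost, and the best arm has the largest ratio of the two expectations. Selecting a channel by its signal to noise ratio is one application. They stated upper bounds of the form $O(H_1\log\frac K\delta)$, where $H_1=\sum_i\xi_i^{-2}$ and $\xi_i$ is a gap between arm $i$ and the best arm. They also stated a lower bound for Bernoulli arms, which is again a sum over the arms.

These bounds agree in their dependence on $\delta$, but not in their dependence on the instance. This raises two questions. *Can a better notion of gap make them agree?* And, since every pull has a cost, *can an algorithm that uses few pulls also pay little?* For ordinary Gaussian arms both answers are yes, up to a factor 2 as $\delta\to0$. Each arm then needs a number of pulls of its own, and twice that number suffices (Section V-C).

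For ratios, both answers are no. To show that arm 1 beats arm $i$, the player must rule out large but rare costs of arm 1 and large but rare rewards of arm $i$. These two errors multiply, so extra pulls of one arm can replace pulls of the other. The best exchange depends on how many rivals there are and on what they cost.

Our contributions are as follows. They all concern the coefficient of $\log\frac1\delta$ as $\delta\to0$, in the worst case over a class of instances.

- We find, up to absolute constants, the smallest error factor of any bound that adds one term per arm. We do so for the three classes in Table I (Theorems 2 and 3).
- For the same classes, we find the best competitive ratio that an algorithm can have for pulls and for paid cost simultaneously (Theorems 2 and 4). One algorithm attains all three rates without knowing the class or the instance.
- For the class of all instances we find the whole trade-off. Ratios $\alpha$ for pulls and $\beta$ for cost are attainable, up to constants, exactly when $\alpha\beta\gtrsim\kappa$. In particular, an algorithm whose number of pulls is always order-optimal pays $\Omega(\kappa)$ times the necessary cost on some two-armed instance.

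**TABLE I.** Main results. Here $\rho_1>\rho_2$ are the two largest ratios, and $\kappa\ge2$ bounds $\max_i c_i/\min_i c_i$, where $c_i$ is the expected cost of arm $i$.

| Class | Best error factor of a per-arm sum | Best simultaneous ratio |
|---|---|---|
| $\mathsf{Ber}$: independent Bernoulli | $\Theta(\log K)$ | $\Theta(\log\kappa)$ |
| $\mathsf{Even}$: $\rho_2\le1\le\rho_1$ | $\Theta(K^{1/3})$ | $\Theta(\kappa^{1/3})$ |
| $\mathsf{All}$: no restriction | $\Theta(\sqrt K)$ | $\Theta(\sqrt\kappa)$ |

Section II reviews earlier work and Section III gives the definitions. Sections IV and V prove the upper and the lower bounds. Section VI works through an example, and Section VII concludes.

## II. Related Works

**Ratio objectives:** Xia *et al.* [2] introduced the gap $\xi_i$ in the fixed budget setting. Qin *et al.* [1] carried it to fixed confidence with independent rewards and costs, and left the dependent case open.

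**Fixed confidence:** Garivier and Kaufmann [3] characterized the optimal coefficient of $\log\frac1\delta$ for exponential families by a max-min program, building on the change of measure in [4]. Nonparametric versions appear in [5], [6]. Lu *et al.* [7] gave a per-arm sum in terms of gaps and variances, with a lower bound for some instance having those gaps and variances. The gap-entropy theorem for Gaussian arms [8], [9] adds a term that is not a per-arm sum, but this term does not affect the coefficient of $\log\frac1\delta$. Bounds that optimize over a separating threshold appear in [10], [11]. We are not aware of an earlier result that measures the loss of every per-arm formula.

**Sampling costs:** Kanarios *et al.* [12] minimize the cost of finding the arm with the largest mean, and observe that minimizing pulls is suboptimal for this purpose. Yang *et al.* [13] show that exactly optimal regret forces $\omega(\log\frac1\delta)$ pulls. The conflict found here persists when large constant factors are allowed in both objectives.

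**Tools:** The functional $\Phi$ below is a truncated form of the dual representation of Honda and Takemura [14]. Our algorithm explores and then verifies, as in [15], using betting tests as in [16]. Lemma 2 and Theorem 1 adapt these known methods. The new ingredients are the inequalities of Lemma 3, the compromise of Lemma 4, and the instances of Lemma 5.

## III. Problem Formulation

An *arm* is a law $\nu_i$ of a reward-cost pair $(X_i,C_i)\in[0,1]^2$ with means $\mu_i,c_i>0$. Its ratio is $\rho_i=\mu_i/c_i$. Each pull gives a fresh independent draw. An *instance* $\nu$ consists of $K\ge2$ arms with a unique largest ratio. In the analysis we label them so that $\rho_1>\rho_2\ge\dots\ge\rho_K$. The *spread* of $\nu$ is $\max_ic_i/\min_ic_i$.

We consider three *models*. In the general model the laws are arbitrary. In the independent model, $X_i$ and $C_i$ are independent. In the Bernoulli model they are independent and take values in $\{0,1\}$. An algorithm receives $\delta$ as input. It is *sound* for a model if, for every $\delta$ and every instance of the model, it stops almost surely and errs with probability at most $\delta$.

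**Definition 1: Sample Complexity and Paid Cost.** *Let $n_i$ be the expected number of pulls of arm $i$ by an algorithm $\mathcal A$, so that the expected cost paid is $\sum_ic_in_i$. Put*
$$\tau(\mathcal A,\nu)=\limsup_{\delta\to0}\frac{\sum_in_i}{\log(1/\delta)},\qquad \sigma(\mathcal A,\nu)=\limsup_{\delta\to0}\frac{\sum_ic_in_i}{\log(1/\delta)}.$$
*Let $T(\nu)$ and $S(\nu)$ be their infima over sound algorithms. We call $\mathcal A$ $(\alpha,\beta)$-competitive on $\nu$ if $\tau\le\alpha T(\nu)$ and $\sigma\le\beta S(\nu)$.*

**Definition 2: Additive Hardness.** *An additive hardness is a function*
$$F(\nu)=\max_{i\ge2}g(\nu_1,\nu_i)+\sum_{i\ge2}f(\nu_1,\nu_i),\tag{1}$$
*where $f$ and $g$ are arbitrary nonnegative real functions that may depend on $K$. It has distortion at most $D$ on a class if some positive multiple $F'$ of $F$ satisfies $F'\le T\le DF'$ on all $K$-armed instances of that class.*

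The maximum in (1) is the term of the best arm. The hardness $H_1$ of [1] is the case $f=g=\xi_i^{-2}$. The lower bound in [1, Theorem 4] and the variance-dependent hardness of [7] also have this form.

**Problem definition:** *For each class in Table I, find the least distortion of an additive hardness. Find also the least $D$ for which a sound algorithm is $(D,D)$-competitive on all instances of the class with spread at most $\kappa$.*

Write $\psi(N)=\log N$, $N^{1/3}$, $\sqrt N$ for $\mathsf{Ber}$, $\mathsf{Even}$, $\mathsf{All}$ respectively. The results for $\mathsf{Ber}$ hold in all three models. Those for $\mathsf{Even}$ and $\mathsf{All}$ hold in both the independent and the general model. A class only specifies where performance is measured: algorithms must be sound on the whole model. Logarithms are natural, and constants in $O,\Omega,\Theta$ are absolute unless stated otherwise.

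## IV. Algorithm Design and Upper Bounds

### A. Preliminaries

For a bounded random variable $Y\ge-1$, define
$$\Phi(Y)=\max_{0\le\lambda\le1/2}\mathbb E\log(1+\lambda Y).\tag{2}$$
This is monotone in $Y$, and it is positive exactly when $\mathbb EY>0$. If $r\ge1$ and $rY\ge-1$, concavity in $\lambda$ gives
$$\Phi(Y)\le\Phi(rY)\le r\,\Phi(Y).\tag{3}$$

**Lemma 1:** *Let $-1\le Y\le2$, $m=\mathbb EY>0$ and $v=\mathbb EY^2$. Then*
$$\frac{m^2}{4(m+v)}\le\Phi(Y)\le\frac{2m^2}{m+v}.\tag{4}$$
*If also $|Y|\le1$, $0\le W\le1$ and $\mathbb EW\le m$, then $\Phi(Y+W)\le96\,\Phi(Y)$.*

*Proof:* On $[-\frac12,1]$ we have $x-x^2\le\log(1+x)\le x-x^2/4$. The choice $\lambda=m/(2(m+v))$ gives the lower bound. The upper bound follows from $\lambda m-\lambda^2v/4\le\min\{m/2,m^2/v\}$.

Let $m',v'$ be the first two moments of $Y+W$. Then $m\le m'\le2m$ and $v\le2v'+2m$, so $m+v\le3(m'+v')$. Applying (4) twice gives $\Phi(Y+W)\le24m^2/(m+v)\le96\,\Phi(Y)$. ∎

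For a threshold $\theta>0$ and $i\ge2$, let
$$A(\theta)=\Phi(X_1/\theta-C_1),\qquad B_i(\theta)=\Phi(\theta C_i-X_i).\tag{5}$$
Put $h_1=1/A$ and $h_i=1/B_i$. Thus $h_1(\theta)$ measures the effort needed to certify $\rho_1>\theta$, and $h_i(\theta)$ the effort needed to certify $\rho_i<\theta$. These functions are continuous with values in $(0,\infty]$. The function $h_1$ is nondecreasing and is finite exactly for $\theta<\rho_1$. The function $h_i$ is nonincreasing and is finite exactly for $\theta>\rho_i$.

Exchanging rewards with costs, and $\theta$ with $1/\theta$, exchanges the roles of $A$ and $B_i$. We call this the *mirror symmetry*.

We need three estimates. First, $\log(1+x)\le x$ gives
$$A(\theta)\le\frac{\mu_1}{2\theta},\qquad B_i(\theta)\le\frac{\theta c_i}2.\tag{6}$$
Second, let $\theta\ge1$ and $\rho_i<\theta<\rho_1$. Apply (4) to $X_1/\theta-C_1$ and to $C_i-X_i/\theta$. Since $v\le\mathbb E|Y|$, the sum $m+v$ is at most $2\mu_1/\theta$ and $2c_i$ respectively. Together with (3), this gives
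$$A(\theta)\ge\frac{\mu_1}{8\theta}\Big(1-\frac\theta{\rho_1}\Big)^2,\qquad B_i(\theta)\ge\frac{c_i}8\Big(1-\frac{\rho_i}\theta\Big)^2.\tag{7}$$
Third, $1+\lambda(\theta C_i-X_i)\ge(1+\lambda\theta C_i)(1-\lambda X_i)$. Hence, for $0\le\lambda\le\frac12$,
$$B_i(\theta)\ge\mathbb E\log(1+\lambda\theta C_i)-2\lambda\mu_i.\tag{8}$$

We also use the following standard inequality ([4, Lemma 1]; [17, proof of Theorem 33.5]). If $\nu$ and $\nu'$ lie in the model and have different best arms, then the expected pull counts of a sound algorithm under $\nu$ satisfy
$$\sum_jn_j\,\mathrm{KL}(\nu_j,\nu'_j)\ge\ell_\delta:=\log\frac1{4\delta}.\tag{9}$$

**Lemma 2:** *In any of the three models, let $\delta<\frac14$, and let a sound algorithm have finite $n_1,\dots,n_K$ on $\nu$. Then there is $\theta\in(\rho_2,\rho_1)$ such that $n_i\ge\ell_\delta\,h_i(\theta)/8$ for every $i$.*

*Proof:* **Step 1.** Let $\pi$ be an arm, and let $Y$ be $X/\theta-C$ or $\theta C-X$, with $\mathbb E_\pi Y>0$. Let $\lambda$ attain (2), and let $d=\mathbb E[Y/(1+\lambda Y)]\ge0$ be the derivative there. Either $d=0$ or $\lambda=\frac12$, and concavity gives $d/2\le\Phi(Y)$.

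The measure $\pi/(1+\lambda Y)$ has mass $1-d/2$ and integrates $Y$ to $d$. Add an atom of mass $d+\epsilon$ at the corner $(0,1)$ or $(1,0)$ where $Y=-1$, and normalize. The resulting arm $\pi'$ has $\mathbb E_{\pi'}Y<0$ and
$$\mathrm{KL}(\pi,\pi')\le\Phi(Y)+\log(1+d/2+\epsilon)\le2\Phi(Y)+\epsilon.$$
If $\pi$ is a product law, replace $\pi'$ by the product of its marginals. This preserves the means, keeps Bernoulli arms Bernoulli, and at most doubles the divergence, by data processing on each coordinate.

**Step 2.** For $\theta\in(\rho_2,\rho_1)$ and $i\ge2$, apply Step 1 to arms 1 and $i$. Arm $i$ becomes the unique best arm. Letting $\epsilon\to0$ in (9) gives
$$n_1A(\theta)+n_iB_i(\theta)\ge\ell_\delta/4.$$
Taking $i=2$ and $\theta\downarrow\rho_2$ shows that $n_1A(\rho_2)\ge\ell_\delta/4$. Since $A(\rho_1)=0$, some $\theta\in(\rho_2,\rho_1)$ has $n_1A(\theta)=\ell_\delta/8$. For this $\theta$, we get $n_iB_i(\theta)\ge\ell_\delta/8$ for all $i\ge2$. ∎

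### B. Algorithm Design with Unknown Gaps

Let $P(\theta)=\sum_ih_i(\theta)$ and $Q(\theta)=\sum_ic_ih_i(\theta)$, with minima $P^*$ and $Q^*$. For parameters $\alpha,\beta\ge1$, put
$$\Psi_\nu(\theta)=\frac{P(\theta)}{\alpha P^*}+\frac{Q(\theta)}{\beta Q^*},\qquad\Psi^*=\min_\theta\Psi_\nu(\theta).$$
The minimizers, and hence the algorithm below, depend on the parameters only through $\alpha/\beta$.

**Algorithm 1: Threshold Verification.** For epochs $r=1,2,\dots$, using fresh samples in each epoch:

1. Set $\ell=\log\frac1\delta+r$ and $m=\lceil\sqrt\ell\rceil$. Pull every arm $m$ times, and let $\hat\nu$ consist of the empirical laws. If $\hat\nu$ is not an instance, end the epoch.
2. Let $\hat\imath$ be the best arm of $\hat\nu$, and let $\hat\theta$ be the least minimizer of $\Psi_{\hat\nu}$. Put $Y_{\hat\imath}=X_{\hat\imath}/\hat\theta-C_{\hat\imath}$, and $Y_i=\hat\theta C_i-X_i$ for $i\ne\hat\imath$.
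3. Under $\hat\nu$, compute $\hat h_i=1/\Phi(Y_i)$ and the maximizer $\lambda_i$ in (2). If some $\hat h_i>m$, end the epoch.
4. Pull each arm $i$ another $\lceil2\hat h_i\ell\rceil$ times. Return $\hat\imath$ if, for every $i$, the sum of $\log(1+\lambda_iY_i)$ over these pulls is at least $\ell$.

**Theorem 1:** *Algorithm 1 is sound for the general model. It satisfies $\tau\le4\alpha\Psi^*P^*$ and $\sigma\le4\beta\Psi^*Q^*$. In each of the three models,*
$$P^*/8\le T(\nu)\le4P^*,\qquad Q^*/8\le S(\nu)\le4Q^*.\tag{10}$$

*Proof:* **Step 1.** Condition on $\hat\nu$, and suppose $\hat\imath\ne1$. Then $\rho_{\hat\imath}\le\hat\theta$ or $\rho_1\ge\hat\theta$, so some arm has $\mathbb EY_i\le0$. The product of its factors $1+\lambda_iY_i$ has mean at most 1, so it reaches $e^\ell$ with probability at most $e^{-\ell}$. Summing over the epochs bounds the error probability by $\delta/(e-1)$.

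**Step 2.** In the rest of this proof, constants may depend on $\nu,\alpha,\beta$. Compare instances arm by arm in the Wasserstein-1 distance. Near $\nu$, arm 1 remains best and all minimizers lie in a fixed compact interval $I\subset(0,\infty)$. For $\theta\in I$ and $\lambda\le\frac12$, the functions $\log(1+\lambda Y)$ are uniformly bounded and uniformly Lipschitz in the reward, the cost and $\theta$. Thus each $h_i$ is jointly continuous in the instance and $\theta$, and so $P^*,Q^*,\Psi^*$ are continuous at $\nu$.

Consequently, there is a neighborhood $V$ of $\nu$ such that every $\hat\nu\in V$ gives $\hat\imath=1$ and
$$\frac{\sum_i\hat h_i}{\alpha P^*}+\frac{\sum_ic_i\hat h_i}{\beta Q^*}\le2\Psi^*.\tag{11}$$
In particular the $\hat h_i$ are bounded on $V$. After shrinking $V$, we therefore also have $\mathbb E_\nu\log(1+\lambda_iY_i)\ge3/(4\hat h_i)$.

Partition $[0,1]^2$ into finitely many small cells and apply Hoeffding's inequality to each. This gives $\mathbb P(\hat\nu\notin V)=e^{-\Omega(m)}$. If $\hat\nu\in V$ and $\ell$ is large, line 4 is reached. Each sum there has mean at least $3\ell/2$ and variance $O(\ell)$. So an epoch returns an arm with probability tending to 1 as $\ell\to\infty$, and the algorithm stops almost surely.

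**Step 3.** Charge $1/(\alpha P^*)+c_i/(\beta Q^*)$ for each pull of arm $i$. By (11), the expected charge of an epoch is at most
$$4\Psi^*\ell+O(\sqrt\ell)+O(\ell^{3/2})e^{-\Omega(m)}=(4\Psi^*+o(1))\ell.$$
Epoch $r$ is reached with probability at most $\eta^{r-1}$, where $\eta\to0$ as $\delta\to0$. The total expected charge is thus at most $(4\Psi^*+o(1))\log\frac1\delta$, which bounds $\tau$ and $\sigma$.

Letting $\beta\to\infty$, or $\alpha\to\infty$, gives the upper bounds in (10). Lemma 2 gives the lower bounds. ∎

**Remark 1.** By (10), dependence between the reward and the cost of a pull poses no obstacle to attaining the optimal order. The remaining question is whether one threshold can serve two different objectives.

### C. Choosing the Threshold

The next lemma limits the exchange between pulls of two arms. Let $\Gamma=528$ and $\Lambda=\max\{1,\rho_2,1/\rho_1\}$. The class $\mathsf{Even}$ consists of the instances with $\Lambda=1$.

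**Lemma 3:** *Fix $i\ge2$ and $\rho_i<s\le t\le u<\rho_1$. Write $B=B_i$ and*
$$a=\frac{A(s)}{A(t)},\quad a'=\frac{B(t)}{B(s)},\quad b=\frac{A(t)}{A(u)},\quad b'=\frac{B(u)}{B(t)}.$$
*These four numbers are at least 1, and the following hold.*

*(i) Either $a\le\Gamma\Lambda a'$ or $b'\le\Gamma\Lambda b$.*

*(ii) For Bernoulli arms, either $a\le\Gamma\log(ea')$ or $b'\le\Gamma\log(eb)$.*

*Proof:* We prove (i) with the possibly smaller value $\Lambda=\max\{1,\rho_i,1/\rho_1\}$. The mirror symmetry preserves this value and exchanges the two alternatives in each claim. So we may assume $t\ge1$.

**Case 1: $t\ge2\rho_i$.** By (7), $B(t)\ge c_i/32$. We also have $u/t\le16b$. This is trivial if $u\le2t$. Otherwise $t\le\rho_1/2$, and it follows from $A(t)\ge\mu_1/(32t)$ and $A(u)\le\mu_1/(2u)$.

Concavity and (8) with $\lambda=\frac12$ give
$$B(u)\le\mathbb E\log\Big(1+\frac{uC_i}2\Big)\le\frac ut\,\mathbb E\log\Big(1+\frac{tC_i}2\Big)\le\frac ut\big(B(t)+\mu_i\big).$$
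Hence $b'\le16b(1+32\rho_i)\le\Gamma\Lambda b$.

If $C_i$ is Bernoulli, replacing $t$ by $u$ increases $\log(1+\lambda(tC_i-X_i))$ by at most $C_i\log(u/t)$. So $B(u)\le B(t)+c_i\log(u/t)$, and $b'\le1+32\log(16b)\le\Gamma\log(eb)$.

**Case 2: $t<2\rho_i$ and $t-\rho_i\le\rho_1-t$.** Put $Y=X_1/t-C_1$ and $W=(1-s/t)C_1$. Then $\mathbb EW\le\mathbb EY$ and $X_1/s-C_1=(t/s)(Y+W)$, where $t/s<2$. Lemma 1 and (3) give $a\le192$, which proves both claims.

**Case 3: $t<2\rho_i$ and $\rho_1-t<t-\rho_i$.** Now $u-t<t-\rho_i<t/2$. Put $Y=C_i-X_i/t$ and $W=(u/t-1)C_i$. Then $\mathbb EW\le\mathbb EY$ and $uC_i-X_i=t(Y+W)$. Lemma 1 and (3) give $b'\le96t\le192\rho_i$. This proves (i), and it proves (ii) when $\rho_i\le2$.

It remains to treat a Bernoulli arm with $\rho_i>2$, so that $c_i<\frac12$. Let $c'=\mu_i/u$, which lies in $(c_i/3,c_i)$. Independence and Jensen's inequality give $B(u)\le\Phi(uC_i-\mu_i)$. If the cost had law $\mathrm{Ber}(c')$, the variable $1+\lambda(uC_i-\mu_i)$ would have mean 1. The variational formula for the divergence therefore yields
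$$B(u)\le\mathrm{KL}\big(\mathrm{Ber}(c_i),\mathrm{Ber}(c')\big)\le\frac{(c_i-c')^2}{c'(1-c')}\le6c_i\Big(1-\frac{\rho_i}u\Big)^2\le24c_i\Big(1-\frac{\rho_i}t\Big)^2.$$
By (7), $b'\le192$. ∎

**Lemma 4:** *Let $w_1,\dots,w_K$ be positive weights with $\max_iw_i\le\kappa\min_iw_i$, and use them in place of the $c_i$ in $Q$. There is a threshold with $P(\theta)\le3\alpha P^*$ and $Q(\theta)\le3\beta Q^*$ in each of the following cases.*

*(a) $\alpha,\beta\ge1$ and $\alpha\beta\ge\kappa$.*

*(b) $\alpha=\beta=(2\Gamma\Lambda\kappa)^{1/3}$.*

*(c) The arms are Bernoulli and $\alpha=\beta=\Gamma\log(e\kappa)$.*

*Proof:* Let $s$ minimize $P$ and let $u$ minimize $Q$. The quotient $Q/P$ varies by a factor of at most $\kappa$, so
$$\frac{P(u)}{P^*}\cdot\frac{Q(s)}{Q^*}\le\kappa.$$
One of $s,u$ therefore works in case (a).

For (b) and (c), write $D=\alpha$ and scale so that $w_1=1$. We will use only that $P$ and $Q$ are positive combinations of the $h_i$, that both give $h_1$ weight 1, and that $P/\kappa\le Q\le\kappa P$. These properties are symmetric, so we may assume $s\le u$. For $t\in[s,u]$, monotonicity gives
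$$P(t)\le h_1(t)+P^*,\qquad Q(t)\le Q^*+\sum_{i\ge2}w_ih_i(t).\tag{12}$$
If $h_1(u)\le DP^*$, take $\theta=u$. If $Q(s)\le DQ^*$, take $\theta=s$. Otherwise
$$DP^*<h_1(u)\le Q^*<Q(s)/D\le\kappa P^*/D.$$
Choose $t\in(s,u)$ with $h_1(t)=DP^*$. In the notation of Lemma 3, we then have $a\ge D$ and $b\le\kappa/D^2$. Also $Q(s)\le\kappa Q^*/D$, and $h_i(t)=h_i(s)/a'=b'h_i(u)$ for each $i\ge2$.

In case (b), Lemma 3(i) gives $h_i(t)\le\Gamma\Lambda\big(h_i(s)/D+\kappa h_i(u)/D^2\big)$. Hence
$$\sum_{i\ge2}w_ih_i(t)\le2\Gamma\Lambda\kappa Q^*/D^2=DQ^*.$$
In case (c), Lemma 3(ii) gives $a'\ge\kappa$ or $b'\le D$ for each $i$. The same sum is then at most $Q(s)/\kappa+DQ^*\le(1+D)Q^*$. In both cases (12) shows that $\theta=t$ works. ∎

**Theorem 2:** *Let $K,\kappa\ge2$, and consider any of the three classes.*

*(a) Some additive hardness has distortion $O(\psi(K))$.*

*(b) Algorithm 1 with $\alpha=\beta$ is $(O(\psi(\kappa)),O(\psi(\kappa)))$-competitive on every instance of the class with spread at most $\kappa$.*

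*(c) If $\alpha,\beta\ge1$ and $\alpha\beta\ge\kappa$, Algorithm 1 is $(192\alpha,192\beta)$-competitive on every instance with spread at most $\kappa$.*

*Proof:* For any pair $(\alpha,\beta)$ allowed by Lemma 4 we have $\Psi^*\le6$. Theorem 1 then gives competitive ratios $(192\alpha,192\beta)$. This proves (b) and (c).

For (a), let $n=K-1$ and $\phi_i(k)=\min_\theta[h_1(\theta)+kh_i(\theta)]$. This quantity depends only on $\nu_1,\nu_i$ and $k$, so
$$F=\max_{i\ge2}\phi_i(1)+\frac1n\sum_{i\ge2}\phi_i(n)\tag{13}$$
is an additive hardness. Evaluating every term at a minimizer of $P$ gives $F\le2P^*\le16T$.

Conversely, apply Lemma 4 to the pair $(\nu_1,\nu_i)$ with weights $(1,n)$. For a common $D=O(\psi(K))$, we obtain thresholds $\theta_i$ with $h_1(\theta_i)\le3D\phi_i(1)$ and $nh_i(\theta_i)\le3D\phi_i(n)$. At $\theta=\max_i\theta_i$, monotonicity gives $P(\theta)\le3DF$. Thus $T\le12DF$. ∎

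**Remark 2.** Lemma 3(i) says that the product $h_1h_i$ at an interior threshold is at most $\Gamma\Lambda$ times the larger of its values at the two ends. This is the source of the exponent $1/3$. For general $\Lambda$, the same proof gives Theorem 2(a) and (b) with $\psi(N)=\min\{\sqrt N,(\Lambda N)^{1/3}\}$.

## V. Lower Bounds

### A. Hard Pairs of Arms

We construct two arms that admit two efficient thresholds. One suits the objective $h_1+h_2$, and the other suits $h_1+Nh_2$. No threshold is good for both. Let $\gamma=1/272$.

**Lemma 5:** *Let $N$ exceed a sufficiently large absolute constant. Choose $x,y$ according to the class:*

- *for $\mathsf{All}$, any $x,y\ge1$ with $xy=N$;*
- *for $\mathsf{Even}$, $x=y=N^{1/3}$;*
- *for $\mathsf{Ber}$, $x=y=\log N$.*

*There are thresholds $s\le t\le u$ with the following property. For every sufficiently small $q>0$, the class contains a two-armed instance with independent rewards and costs, $c_2=Nc_1$, $\rho_2<s$ and $u<\rho_1$, for which*
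$$M_1:=h_1(s)+h_2(s),\qquad M_N:=h_1(u)+Nh_2(u)$$
*satisfy*
$$h_1(t)\ge\gamma xM_1,\qquad Nh_2(t)\ge\gamma yM_N.\tag{14}$$
*Moreover, $M_1\to\infty$ as $q\to0$.*

*Proof:* **Step 1: the classes $\mathsf{All}$ and $\mathsf{Even}$.** Put
$$z=\frac N{xy},\qquad J=\frac yz,\qquad L=\log N\ge8,\qquad M=\frac1{qL}.$$
Thus $z\ge1$ and $1\le J\le N$, with $J=1$ for $\mathsf{Even}$. Take $s=N^2$, $t=xs$ and $u=2zt$. The arms are as follows.

- Arm 2 has the constant reward $\mu_2=q/2+(J-1)qL$. Its cost is 1 with probability $q$, and is $d=JqL/t$ otherwise.
- Arm 1 has the constant reward $\mu_1=sqL$ and the constant cost $c_1=c_2/N$.

Since $d\le q$, we have $q\le c_2\le2q$. Hence $\rho_2\le JL<s$ and $\rho_1\ge sNL/2\ge2u$. If $J=1$, then $\rho_2\le\frac12$, so the instance lies in $\mathsf{Even}$.

By (6) and (7), $2\theta/\mu_1\le h_1(\theta)\le32\theta/\mu_1$ on $[s,u]$. Therefore
$$2M\le h_1(s)\le32M,\qquad h_1(t)\ge2xM,\qquad h_1(u)\le64NM/y.$$
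We next estimate $B_2$ at the three thresholds.

- At $s$, use (8) with $\lambda=1/(JL)$. This gives $B_2(s)\ge q\log(N/L)-2q\ge qL/4$.
- At $t$, the variable $tC_2-X_2$ is at most $qL$ when $C_2=d$, and at most $N^3$ when $C_2=1$. So $B_2(t)\le qL/2+3qL\le4qL$.
- At $u$, we always have $uC_2-X_2\ge2zJqL-JqL\ge yqL$. For small $q$, this gives $B_2(u)\ge\log(1+yqL/2)\ge yqL/4$.

It follows that $M_1\le36M$, $M_N\le68NM/y$ and $h_2(t)\ge M/4$. These imply (14).

**Step 2: the class $\mathsf{Ber}$.** Let $R=N^{1/4}$ and $(s,t,u)=(1/R,1,R)$. Take Bernoulli arms with
$$\mu_1=\mu_2=q,\qquad c_1=q/R^2,\qquad c_2=qR^2.$$
Then $\rho_1=R^2$ and $\rho_2=R^{-2}$. By (6), $h_1(t)\ge2/q$ and $Nh_2(t)\ge2R^2/q$.

For large $R$, (7) and (8) give
$$A(u)\ge\frac q{32R},\qquad B_2(u)\ge c_2\log\Big(1+\frac R2\Big)-q\ge\frac{c_2\log R}2.$$
Their mirror images give $B_2(s)\ge c_2/(32R)$ and $A(s)\ge\frac12q\log R$. Hence
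$$M_1\le\frac{34}{q\log R},\qquad M_N\le\frac{34R^2}{q\log R}.$$
Since $\log R=\frac14\log N$, (14) follows. Finally, (6) gives $M_1\ge h_1(s)\ge2s/q\to\infty$. ∎

### B. Fundamental Lower Bounds

**Theorem 3:** *On each of the three classes, every additive hardness has distortion $\Omega(\psi(K))$.*

*Proof:* Every distortion is at least 1, so we may assume that $K$ is large. Apply Lemma 5 with $N=K-2$ and $x=y=\psi(N)$, where now $\gamma x\ge1$.

**Step 1: three instances.** Let a *filler* be a Bernoulli arm with mean cost $\frac12$ and mean reward $\frac14\min\{s,1\}$. Its ratio is below both $s$ and 1. Its function $h_{\mathrm f}$ does not depend on $q$, so we may take $q$ small enough that $Kh_{\mathrm f}(s)\le M_1$.

For $1\le j\le N$, let $\nu^{(j)}$ consist of arm 1, $j$ copies of arm 2, and $K-1-j$ fillers. All these instances belong to the class.

Monotonicity and (14) give $M_N\ge h_1(t)\ge M_1$ and $NM_1\ge Nh_2(t)\ge M_N$. Hence $k=\lceil NM_1/M_N\rceil$ satisfies $1\le k\le N$ and $k\le2NM_1/M_N$. We use the instances $\nu^{(1)}$, $\nu^{(k)}$ and $\nu^{(N)}$.

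**Step 2: their sample complexities.** Using the thresholds $s$ and $u$ in (10), we get
$$T(\nu^{(1)})\le8M_1,\qquad T(\nu^{(N)})\le8M_N.$$
Every threshold is either at least $t$ or at most $t$. So (10) and (14) give
$$T(\nu^{(k)})\ge\tfrac18\min\{h_1(t),\,kh_2(t)\}\ge\gamma xM_1/8.$$

**Step 3: additivity.** Suppose that $F\le T\le DF$ on the class. Every $\nu^{(j)}$ contains both kinds of suboptimal arm, so the maximum in (1) does not depend on $j$. Thus $F(\nu^{(j)})$ is a nonnegative affine function of $j$. Since $(k-1)/(N-1)\le k/N$,
$$F(\nu^{(k)})\le F(\nu^{(1)})+\frac kNF(\nu^{(N)})\le8M_1+16M_1.$$
Comparing with Step 2 gives $D\ge\gamma x/192$. ∎

**Remark 3.** It follows that any valid additive upper bound on $T$ and any valid additive lower bound differ by a factor $\Omega(\psi(K))$ on some instance of the class. No redefinition of the gaps in [1] avoids this, even one that uses variances or entire distributions. Formula (13) is as accurate as an additive formula can be, up to a constant.

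**Theorem 4:** *Let $\kappa\ge2$. Suppose that a sound algorithm is $(\alpha,\beta)$-competitive on all two-armed instances of a class that have spread at most $\kappa$. Then $\max\{\alpha,\beta\}=\Omega(\psi(\kappa))$. For the class $\mathsf{All}$, moreover, $\alpha\beta=\Omega(\kappa)$.*

*Proof:* Necessarily $\alpha,\beta\ge1$, so we may assume that $\kappa$ is large. Take an instance from Lemma 5 with $N=\kappa$. By (10), $T\le4M_1$ and $S\le4c_1M_N$.

For each small $\delta$, Lemma 2 provides a threshold $\theta$. If $\theta\ge t$, then (14) gives
$$n_1\ge\ell_\delta h_1(t)/8\ge\gamma x\,T\ell_\delta/32.$$
If $\theta\le t$, it gives
$$c_2n_2\ge\ell_\delta c_1Nh_2(t)/8\ge\gamma y\,S\ell_\delta/32.$$
One of these holds along a sequence $\delta\to0$. Therefore
$$\alpha\ge\gamma x/32\quad\text{or}\quad\beta\ge\gamma y/32.$$
Taking $x=y=\psi(\kappa)$ proves the first claim.

For $\mathsf{All}$, if $64\alpha/\gamma>\kappa$, the second claim is immediate. Otherwise take $x=64\alpha/\gamma$ and $y=\kappa/x$. The first alternative then fails, so $\alpha\beta\ge\gamma^2\kappa/2048$. ∎

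Theorems 2, 3 and 4 together establish Table I and the trade-off $\alpha\beta\asymp\kappa$.

### C. Discussions

For ordinary unit-variance Gaussian arms, let $\Delta_i$ be the gaps, with $\Delta_1=\Delta_2$. Every sound algorithm needs $n_i\ge(2-o(1))\Delta_i^{-2}\log\frac1\delta$. On the other hand, the allocation $n_i=4\Delta_i^{-2}\log\frac1\delta$ satisfies the constraints of the program in [3]. A single additive formula and a single allocation are thus within a factor 2 of optimal for all sampling prices at once. For ratios, Theorems 3 and 4 rule out any such constant, even for Bernoulli arms.

Section V-B of [1] discusses a factor $\log K$ between its upper and lower bounds at fixed $\delta$. The factor $\log K$ in Theorem 3 is a different one. It survives as $\delta\to0$ and comes from the additive form itself. It does not mean that $T$ grows like $K\log K$ when arms are duplicated. Indeed, $P^*$ is a minimum of affine functions of the number of copies, so it is concave in that number.

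Our results are worst-case statements, and the hard instances have very small means. We have not optimized the constants. We determine the full $(\alpha,\beta)$ trade-off only for $\mathsf{All}$, and we do not claim that the dependence on $\Lambda$ in Remark 2 is tight.

## VI. A Worked Example

Substitution already appears with constant arms. Let arm 1 always return $(\epsilon,\epsilon^2)$, and let $k$ other arms always return $(\epsilon^2,\epsilon)$, where $1\le k\le1/(4\epsilon^2)$. The player does not know that the arms are constant.

By (6),
$$P(\theta)\ge\frac{2\theta}\epsilon+\frac{2k}{\epsilon\theta}\ge\frac{4\sqrt k}\epsilon.$$
At $\theta=\sqrt k$, (7) gives $h_1\le32\sqrt k/\epsilon$. Also $B_i\ge\log(1+\epsilon\sqrt k/4)\ge\epsilon\sqrt k/8$. Hence, in the independent or the general model,
$$T=\Theta(\sqrt k/\epsilon).$$
The sample complexity grows like the square root of the number of rivals.

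The gap of [1] is $\xi_i=\epsilon(1-\epsilon)/2$ here, so $H_1=\Theta(k/\epsilon^2)$.

In the other direction, the lower bound method of [1] changes one arm at a time. Suppose a suboptimal arm is changed so that its ratio reaches $1/\epsilon$, and that it keeps mass $p$ on its original value. Then $p\le p\epsilon^2+1-p$, so $p\le4/7$ and the divergence is at least $\log\frac74$. The same holds for arm 1 by the mirror symmetry. That method therefore proves at most $O(k)$.

For fixed $k$, the upper bound and the lower bound method each miss $T$ by a factor of order $1/\epsilon$.

## VII. Conclusion

We determined how closely per-arm hardness sums can describe the coefficient of $\log\frac1\delta$ in best reward-cost ratio identification. We also determined how well one algorithm can serve both pulls and paid cost. On three classes of bounded instances the two questions have the same answer: a logarithm, a cube root and a square root. It remains open to find the corresponding rates at fixed $\delta$, and the full trade-off curves for $\mathsf{Ber}$ and $\mathsf{Even}$.

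## References

[1] Z. Qin, X. Gan, J. Liu, H. Wu, H. Jin and L. Fu, "Exploring best arm with top reward-cost ratio in stochastic bandits", in INFOCOM 2020.

[2] Y. Xia, T. Qin, N. Yu and T.-Y. Liu, "Best action selection in a stochastic environment", in AAMAS 2016.

[3] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence", in COLT 2016.

[4] E. Kaufmann, O. Cappé and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models", *Journal of Machine Learning Research*, vol. 17, 2016.

[5] S. Agrawal, S. Juneja and P. Glynn, "Optimal δ-correct best-arm selection for heavy-tailed distributions", in ALT 2020.

[6] M. Jourdan, R. Degenne, D. Baudry, R. de Heide and E. Kaufmann, "Top two algorithms revisited", in NeurIPS 2022.

[7] P. Lu, C. Tao and X. Zhang, "Variance-dependent best arm identification", in UAI 2021.

[8] P. M. Aronow, N. Kallus and P. Lopatto, "A positive resolution of the gap-entropy conjecture", arXiv:2609.10529, 2026.

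[9] J. Yao, J. Zhao and X. Zhou, "Gap entropy and almost instance-wise optimal best-arm identification", arXiv:2609.13703, 2026.

[10] E. Kaufmann and S. Kalyanakrishnan, "Information complexity in bandit subset selection", in COLT 2013.

[11] E. Tánczos, R. Nowak and B. Mankoff, "A KL-LUCB algorithm for large-scale crowdsourcing", in NeurIPS 2017.

[12] K. Kanarios, Q. Zhang and L. Ying, "Cost aware best arm identification", arXiv:2402.16710, 2024.

[13] J. Yang, V. Y. F. Tan and T. Jin, "Best arm identification with minimal regret", *Journal of Machine Learning Research*, vol. 27, 2026.

[14] J. Honda and A. Takemura, "An asymptotically optimal bandit algorithm for bounded support models", in COLT 2010.

[15] Z. Karnin, "Verification based solution for structured MAB problems", in NeurIPS 2016.

[16] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting", *Journal of the Royal Statistical Society, Series B*, vol. 86, 2024.

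[17] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.
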